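# How Far One-Sided Error Extends: Proper Coloring under Asymmetric Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asymmetric differential privacy (ADP) permits answers without false positives, and the asymmetric Laplace mechanism is optimal for each single threshold query of sensitivity one. This paper asks how much better one can do when the answers must fit together. The task is to publish a coloring of a private $n$-vertex graph that is proper with probability one, where the absence of an edge is non-sensitive. For $0<\varepsilon\le1$, post-processing the asymmetric Laplace release of all pairs needs $\Omega(n/\log n)$ colors in expectation on every graph. We give an exponential-time $\varepsilon$-ADP mechanism that uses $O(\chi\log n/\varepsilon)$ colors in expectation, where $\chi$ is the chromatic number. We prove that this is optimal on $k$-colorable graphs whenever $\ln n\le k\le\varepsilon n^{1/5}$. For every fixed $k\ge3$ and every fixed $\varepsilon$, however large, we also prove that $\Omega((k-1)^{\log^*n})$ colors are necessary.

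## I. Introduction

Differential privacy (DP) [2] is the usual standard for publishing information about sensitive data, but a DP answer to a decision problem can be wrong in both directions. Takagi, Kato, Cao and Yoshikawa [1] introduced asymmetric differential privacy (ADP) to remove one of the two errors. ADP protects the fact that an event occurred and treats the fact that it did not occur as non-sensitive. Their asymmetric Laplace mechanism (ALap) never wrongly certifies that a count is small. At sensitivity one, it certifies each small count with the best possible probability. They leave open what ADP can do for other tasks.

We consider a task in which the certified answers must fit together. Suppose that a clinic has to divide $n$ people into few sessions, and two people with a confidential contact must never attend the same session. The contacts are the edges of a graph, and a schedule is a proper coloring. Each pair in one session is an answer True to the threshold query "is the number of contacts of this pair zero?". Hence, one-sided error means that the coloring is always proper.

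These queries have total sensitivity one, so ALap is optimal for each of them. However, the pairs that ALap certifies are scattered, and they only form groups of size $O(\log n)$. Certifying a large group requires strongly correlated answers, even though a single new edge can change every optimal coloring.

We show that ADP permits such correlation, and we determine its worst-case price. Our contributions are as follows.

- **A mechanism.** For $0<\varepsilon\le1$, we give an $\varepsilon$-ADP mechanism that always outputs a proper coloring and uses $O(\chi(G)\log n/\varepsilon)$ colors in expectation on every graph $G$ (Theorem V.3). It takes exponential time.
- **A matching lower bound.** For large $n$, $\varepsilon\le1$ and $2\le k\le\varepsilon n^{1/5}$, every always-proper ADP mechanism uses $\Omega(k\min\{k,\log n\}/\varepsilon)$ colors in expectation on some $k$-colorable graph (Theorem IV.2). Hence, the optimal approximation ratio is $\Theta(\log n/\varepsilon)$ for $n^{-1/6}\le\varepsilon\le1$.
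- **No constant number of colors for 3-colorable graphs.** For fixed $k\ge3$ and any fixed $\varepsilon$, some $k$-colorable graph requires $\Omega((k-1)^{\log^*n})$ colors (Theorem IV.4). This holds even if inputs are restricted to $k$-colorable graphs. Under the same restriction with $k=2$, two colors suffice at $\varepsilon=\ln2$.
- **A result for ordinary DP.** For $\varepsilon\le1$, an exponential-time $\varepsilon$-DP mechanism splits any graph, with probability at least $1-3/n$, into at most $\chi(G)$ parts of degeneracy $O(\log n/\varepsilon)$ (Theorem V.2).

Both lower bounds are information-theoretic, and both allow an additive privacy parameter $\delta\le1/n$.

### A. Related Work

*One-sided privacy.* For binary records, ADP coincides with one-sided differential privacy [3]. Ghazi et al. [4] call this notion add-DP, and they show that subsampling turns it into DP. We use their lemma. They use add-DP as an intermediate step toward DP algorithms for submodular maximization and set cover.

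*Private coloring.* Gupta et al. [5] showed that DP prevents useful explicit solutions to covering problems, and they output implicit solutions instead. Christiansen et al. [6] observed that a proper coloring under pure DP needs $n$ colors. They obtain $O(\Delta/\log n+1/\varepsilon)$ colors on graphs of maximum degree $\Delta$ by allowing $O(\log n)$ violated edges per vertex. Dhulipala et al. [7], [8] give private low out-degree orderings, and defective colorings whose palette depends on the arboricity. Recent work on private Max-CSP [9] also allows violated constraints. We know of no earlier bound that compares an always-proper ADP coloring with the chromatic number.

*Techniques.* Hiding an edge by shifting noise attached to its endpoints appears in the private minimum cut algorithm of Dalirrooyfard, Mitrović and Nevmyvaka [10]. Our ordering step is a one-sided version of the peeling in [7], and we include its proof for completeness. Our lower bounds use group privacy as packing arguments do [11]. A recursion that embeds a small instance in a much larger one also gives the $\log^*$ bound of Bun et al. [12] for thresholds. The gadget in Section IV-C is built from crown graphs, the classical bad inputs for greedy coloring [13], and it uses a spare color as in Albertson's precoloring argument [14].

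## II. Background

We first state the privacy definitions and three tools, and then the problem. Table I lists the notation.

| Symbol | Meaning |
|---|---|
| $V=[n]$ | The public vertex set |
| $G+e$ | The graph $G$ with one more edge $e$ |
| $\chi(G)$ | The chromatic number of $G$ |
| $\mathcal G_{n,k}$ | The $k$-colorable graphs on $[n]$ |
| $e_G(S)$ | The number of edges of $G$ inside $S$ |
| $\lvert c\rvert$ | The number of distinct colors of a coloring $c$ |
| $\log^*n$ | The number of applications of $\log_2$ that bring $n$ to at most $1$ |

*Table I: Notation.*

### A. Asymmetric Differential Privacy

A dataset has one binary record for each pair of vertices, so it is a graph. We use the policy that [1] adopts for certifying safe locations: the value $0$ is non-sensitive. ADP then takes the following form, to which we add a parameter $\delta$ for the lower bounds.

**Definition II.1 (ADP).** Let $\mathcal G$ be a class of graphs on $V$ that is closed under deleting edges. A mechanism $M$ is $(\varepsilon,\delta)$-ADP on $\mathcal G$ if, whenever $G+e\in\mathcal G$, every set $S$ of outputs satisfies
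$$\Pr[M(G+e)\in S]\le \mathrm e^{\varepsilon}\Pr[M(G)\in S]+\delta .$$
It is $(\varepsilon,\delta)$-DP if the inequality also holds with $G$ and $G+e$ exchanged. We omit $\delta$ when it is $0$, and we omit $\mathcal G$ when it contains all graphs.

Iterating the definition gives *group privacy*. If $G'\in\mathcal G$ is obtained from $G$ by adding at most $m$ edges, then
$$\Pr[M(G')\in S]\le \mathrm e^{\varepsilon m}\big(\Pr[M(G)\in S]+m\delta\big).\tag{1}$$

**Lemma II.2 (Subsampling [4, Lemma 3.1]).** Let $M$ be $\varepsilon_0$-ADP and let $\rho\in[0,1)$. Keeping each edge independently with probability $\rho$ and then running $M$ is $\varepsilon$-DP for
$$\varepsilon=\ln\max\{1/(1-\rho),\ 1+\rho(\mathrm e^{\varepsilon_0}-1)\}.$$

The distribution $\mathrm{Geo}(\eta)$ gives probability $(1-\mathrm e^{-\eta})\mathrm e^{-\eta j}$ to each integer $j\ge0$. Let $\lambda$ be a vector of independent $\mathrm{Geo}(\eta)$ variables. For any set $A$ of nonnegative integer vectors and any nonnegative integer vector $d$,
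$$\Pr[\lambda\in A]=\mathrm e^{\eta\|d\|_1}\Pr[\lambda\in A+d].\tag{2}$$

### B. Problem Setting

**Definition II.3 (Valid mechanism).** A mechanism is *valid* on $\mathcal G$ if, for every $G\in\mathcal G$, it outputs a proper coloring of $G$ with probability one.

Validity is the one-sided error of [1] with false positive probability zero. The goal is to minimize the number of colors. Our lower bounds require validity and privacy only on $\mathcal G_{n,k}$, whereas our coloring mechanism provides both on all graphs.

A graph is *$D$-degenerate* if each of its nonempty subgraphs has a vertex of degree at most $D$.

## III. Insufficiency of Existing Approaches

Here, we show that DP and ALap need almost $n$ colors, even on the empty graph.

### A. $(\varepsilon,\delta)$-DP

The case $\delta=0$ of the following statement is observed in [6].

**Proposition III.1.** A valid $(\varepsilon,\delta)$-DP mechanism has $\mathbb E|M(G)|\ge n/(1+n\delta)$ for every $G$.

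*Proof.* Distinct vertices $u,v$ never share a color when $uv$ is an edge. By DP, they share a color with probability at most $\delta$ on any input. Let $Y$ count the ordered pairs $(u,v)$ of equal color, including $u=v$. Then $\mathbb EY\le n+n^2\delta$. The Cauchy–Schwarz inequality gives $|M(G)|\ge n^2/Y$, and Jensen's inequality completes the proof. ∎

### B. The Asymmetric Laplace Mechanism

For each pair $e$ with record $x_e$, ALap releases $z_e=x_e+\lambda_e$. The $\lambda_e\ge0$ are independent exponential variables of rate $\varepsilon$.

**Proposition III.2.** For $n\ge2$ and $0<\varepsilon\le1$, every valid post-processing of this release uses $\Omega(n/\log n)$ colors in expectation on every graph.

*Proof.* Let $G_z=\{e:z_e\ge1\}$. By memorylessness, the law of $z$ given $G_z=H$ is the same for all inputs $G\subseteq H$. The input $H$ produces $G_z=H$ with positive probability. Hence, a valid post-processing is almost surely proper for $G_z$.

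The graph $G_z$ contains each pair independently with probability at least $1/\mathrm e$. For $a=\lceil7\ln n\rceil+1$, it has an independent set of size $a$ with probability at most $n^a(1-1/\mathrm e)^{a(a-1)/2}\le1/2$. Otherwise, it needs at least $n/a$ colors. ∎

## IV. Lower Bounds

We first recall the necessary condition for one pair. Second, we prove the bound that is tight for large chromatic number. Third, we treat constant chromatic number.

### A. A Single Pair

The following is essentially the single-query bound of [1].

**Lemma IV.1.** Let $M$ be valid and $(\varepsilon,\delta)$-ADP on $\mathcal G$, and let $G+uv\in\mathcal G$. Then $M(G)$ gives $u$ and $v$ the same color with probability at most $\varepsilon+\delta$.

*Proof.* On $G+uv$, the colors differ with probability one. Therefore, on $G$ they differ with probability at least $\mathrm e^{-\varepsilon}(1-\delta)\ge1-\varepsilon-\delta$. ∎

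### B. Large Chromatic Number

**Theorem IV.2.** Let $n$ exceed a sufficiently large absolute constant. Let $0<\varepsilon\le1$, $\delta\le1/n$ and $2\le k\le\varepsilon n^{1/5}$. If $M$ is valid and $(\varepsilon,\delta)$-ADP on $\mathcal G_{n,k}$, then some $G\in\mathcal G_{n,k}$ satisfies
$$\mathbb E|M(G)|\ge\frac{k\min\{k,\ln n\}}{640\,\varepsilon}.$$

We arrange the vertices in rows and plant a small dense graph in each row. An optimal coloring reuses the same few colors for all the planted graphs. A private mechanism cannot single out the planted vertices, so it must spend new colors in every row.

Set
$$\nu=n^{1/5},\qquad s=\lceil k/2\rceil,\qquad h=\min\{\lfloor k/2\rfloor,\lfloor(\ln n)/10\rfloor\},$$
$$r=\lceil1/(8\varepsilon)\rceil,\qquad q=shr,\qquad K=\lceil6\nu\ln n\rceil .$$
Then $s+h\le k$, $r\le1/\varepsilon$, $hr\le sr\le\nu$, $q\le\nu\ln n$ and $\delta\le\varepsilon$. Divide $V$ into *rows* $V_1,\dots,V_s$, each of size at least $\lfloor n/s\rfloor\ge\nu^4-1$.

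**Lemma IV.3.** For large $n$, there is a graph $F$ on $V$ with no edge inside a row such that:

1. For every set $T$ of at most $\nu$ vertices and every row $V_a$, at least $\nu^4/4$ vertices of $V_a\setminus T$ have no neighbor in $T$.
2. Every independent set has all but at most $3K$ of its vertices in one row.

*Proof.* Join each pair of vertices in different rows independently with probability $1/(2\nu)$.

Fix $T$ and $a$. Each vertex of $V_a\setminus T$ independently has no neighbor in $T$ with probability at least $1/2$. By the Chernoff bound, property 1 fails for $(T,a)$ with probability $\mathrm e^{-\Omega(\nu^4)}$. There are at most $(n+1)^{\nu+1}$ choices of $(T,a)$, so property 1 holds with probability $1-o(1)$.

Call two sets of $K$ vertices *separated* if no row meets both. Two separated sets have no edge between them with probability at most $\mathrm e^{-K^2/(2\nu)}\le n^{-3K}$. There are at most $n^{2K}$ such pairs, so with probability $1-o(1)$ every separated pair is joined by an edge. Assume this, and let $I$ be independent.

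If some row contains at least $K$ vertices of $I$, then fewer than $K$ lie outside that row. Otherwise, $|I|<3K$. Indeed, if $|I|\ge3K$, we could collect rows until they contain between $K$ and $2K$ vertices of $I$. The other rows would contain at least $K$, giving a separated pair inside $I$. ∎

*Proof of Theorem IV.2.*

*The hard graphs.* A *placement* is an injection $\phi:[s]\times[h]\times[r]\to V$ such that $\phi(a,b,j)\in V_a$ and each *column* $\{\phi(a,b,j):a\in[s],\,j\in[r]\}$ is independent in $F$. By property 1, an index has at least $\nu^4/4-q\ge\nu^4/5$ admissible positions, however some or all of the other indices have been placed. In particular, placements exist.

Let $G_\phi$ consist of $F$ and the *planted edges*
$$\{\phi(a,b,j),\ \phi(a,b',j')\}\qquad\text{for all }a,\ j,\ j'\text{ and }b\ne b'.$$
Color each placed vertex by its column and each other vertex by its row, using disjoint palettes. This is a proper coloring with at most $s+h\le k$ colors. It stays proper if any one placed vertex takes its row color instead. Hence, $G_\phi$ remains $k$-colorable after any one edge is added inside a column.

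*Stray vertices.* Let $c$ be a proper coloring of $F$. The *home* of a color is the first row that contains the most vertices of that color. If $|c|\le q$, let $\mathrm{Stray}(c)$ be the set of vertices outside the home of their color. If $|c|>q$, let $\mathrm{Stray}(c)=\emptyset$. Property 2 gives $|\mathrm{Stray}(c)|\le3Kq$.

Choose $\phi$ uniformly among all placements, and fix an index $i$. Let $G_\phi^{-i}$ be $G_\phi$ without the at most $hr$ planted edges at $\phi(i)$. This graph depends only on the positions of the other indices. Given those positions, $\phi(i)$ is uniform on at least $\nu^4/5$ vertices and is independent of $M(G_\phi^{-i})$. Applying (1) for each $\phi$ and averaging, we get
$$\Pr\big[\phi(i)\in\mathrm{Stray}(M(G_\phi))\big]\le\mathrm e^{\varepsilon hr}\Big(\frac{15Kq}{\nu^4}+hr\delta\Big)\le\nu^{1/2}\cdot O\Big(\frac{\ln^2n}{\nu^2}\Big)\le\frac14 .$$
Here we used $\varepsilon hr\le h\le(\ln n)/10$.

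*Counting colors.* Let $c=M(G_\phi)$. Call $(a,b,j)$ *good* if $\phi(a,b,j)$ is not in $\mathrm{Stray}(c)$ and does not share its color with any $\phi(a,b,j')$ for $j'\ne j$. By Lemma IV.1, the second condition fails with probability at most $(r-1)(\varepsilon+\delta)\le1/4$. Thus, each index is good with probability at least $1/2$.

We claim that $|c|$ is at least the number of good indices. This is clear if $|c|>q$. Otherwise, take two good indices whose vertices have the same color. Both vertices lie in the home of that color, so the indices have the same $a$. The planted edges force the same $b$, and goodness forces the same $j$. This proves the claim.

Therefore, $\mathbb E|c|\ge q/2\ge kh/(32\varepsilon)$, and some fixed $\phi$ attains this bound. Finally, $h\ge\min\{k,\ln n\}/20$ for large $n$. ∎

### C. Constant Chromatic Number

For constant $k$, the bound of Theorem IV.2 does not grow with $n$. We now show that the number of colors must still grow as soon as $k\ge3$.

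**Theorem IV.4.** For every $k\ge3$, $\varepsilon>0$ and $\gamma\in(0,1)$, there is $\kappa>0$ such that the following holds for all $n$. If $M$ is valid and $(\varepsilon,1/n)$-ADP on $\mathcal G_{n,k}$, then some $G\in\mathcal G_{n,k}$ satisfies
$$\Pr\big[\,|M(G)|\ge\kappa\,(k-1)^{\log^*n}\big]\ge1-\gamma .$$

The proof uses a graph with many sites. Any one site can be colored freely. However, a coloring with few colors must use disjoint palettes on the parts of almost every site.

In this subsection, let $s=k-1$. Let $W$ be a finite set divided into $s$ nonempty parts, and let $\pi(x)\in[s]$ be the part of $x$. Let $P$ be the set of unordered pairs $xy$ with $\pi(x)\ne\pi(y)$. For an integer $L\ge2$, define the graph $F(W,L)$ on $W\times[L]^P$ by
$$(x,i)\sim(y,j)\iff xy\in P\text{, and }i,j\text{ differ in coordinate }xy\text{ and in no other coordinate.}$$
The *site* $i$ is the independent set $W\times\{i\}$.

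**Lemma IV.5.** The graph $F=F(W,L)$ has the following properties.

1. Every assignment of colors from $[k]$ to one site extends to a proper $k$-coloring of $F$.
2. If $c$ is a proper coloring of $F$ and $i$ is a uniformly random site, then
$$\Pr\big[\exists\,xy\in P:\ c(x,i)=c(y,i)\big]\le|P|\,|c|/L.$$

*Proof.* For property 2, fix $xy\in P$ and all coordinates of $i$ other than $xy$. Among the $L$ remaining sites, each color can be shared by $x$ and $y$ in at most one, because $(x,i)\sim(y,j)$ for any two distinct such sites $i,j$. A union bound over $P$ gives the claim.

For property 1, fix the site $i$. The *type* of a vertex $(x,j)$ is $(x,A)$, where $A\subseteq P$ is the set of coordinates in which $j$ differs from $i$. We give all vertices of one type the same color. If vertices of types $(x,A)$ and $(y,A')$ are adjacent, then
$$xy\in A\cup A'\qquad\text{and}\qquad A\setminus\{xy\}=A'\setminus\{xy\}.\tag{3}$$
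Divide the types into four levels.

- Level 0 consists of the types $(x,\emptyset)$.
- Level 1 consists of the types $(x,\{xy\})$.
- Level 2 consists of the types $(z,\{xy,xz\})$ with $x,y,z$ distinct. Such a type determines $x$ and $y$, and we call $(x,\{xy\})$ its *parent*.
- Level 3 consists of all other types.

By (3), all neighbors of level 0 are in level 1. The possible neighbors of $(x,\{xy\})$ are $(y,\emptyset)$, $(y,\{xy\})$, and the types whose parent it is.

No two types of level 2 are adjacent. Indeed, their sets have equal size, so (3) would force these sets to be the same set $\{xy,xz\}$. Their first entries would then be $y$ and $z$, but $yz$ is not in this set.

Now color the levels as follows.

- Level 0 has the prescribed colors.
- For each $xy\in P$, properly color the two inner types of the path $(y,\emptyset),\ (x,\{xy\}),\ (y,\{xy\}),\ (x,\emptyset)$. This is possible because $k\ge3$.
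- A type $(z,A)$ of level 2 gets color $k$, unless its parent has color $k$. In that case, it gets color $\pi(z)$.
- A type $(z,A)$ of level 3 gets color $\pi(z)$.

Since $\pi$ takes values below $k$, all edges that meet level 0 or 1 are properly colored. Every other edge joins level 3 to level 2 or 3. Either exactly one end has color $k$, or the ends have colors $\pi(x)\ne\pi(y)$ for some $xy\in P$. ∎

*Proof of Theorem IV.4.* Let $\theta=\gamma/2$, and write $t_+=\max\{t,0\}$. We construct integers $n_j\ge s^j$ and distributions $\mathcal D_j$ on $\mathcal G_{n_j,k}$ such that every valid $(\varepsilon,1/n_j)$-ADP mechanism $M$ on $\mathcal G_{n_j,k}$ satisfies
$$\mathbb E_{G\sim\mathcal D_j}\big(s^j-|M(G)|\big)_+\le\theta(s^j-1).\tag{4}$$
For $j=0$, take a single vertex.

*The inductive construction.* Given $\mathcal D_j$, let $W=[s]\times[n_j]$, with parts given by the first coordinate. Set
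$$m=sn_j,\qquad L=\big\lceil2m^4\mathrm e^{\varepsilon m^2}/\theta\big\rceil,\qquad F=F(W,L),\qquad n_{j+1}=mL^{|P|}.$$
To draw $G\sim\mathcal D_{j+1}$, independently choose a uniform site $i$ and graphs $H_1,\dots,H_s\sim\mathcal D_j$. For each $a$, add to $F$ a copy of $H_a$ on part $a$ of site $i$. By property 1 of Lemma IV.5, the result is $k$-colorable for *any* $k$-colorable graphs $H_1,\dots,H_s$.

*The palettes are disjoint.* Let $M$ be valid and $(\varepsilon,1/n_{j+1})$-ADP on $\mathcal G_{n_{j+1},k}$. Let $\mathcal B_i$ be the set of proper colorings of $F$ that have at most $m$ colors and use some color on two different parts of site $i$. The graph $G$ has at most $m^2$ more edges than $F$, and $M(F)$ is independent of $i$. By (1), property 2 and $n_{j+1}\ge L$,
$$\Pr[M(G)\in\mathcal B_i]\le\mathrm e^{\varepsilon m^2}\Big(\frac{m^3}{L}+\frac{m^2}{L}\Big)\le\frac\theta m .$$

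Let $c=M(G)$, and let $c_a$ be its restriction to part $a$ of site $i$. If $c\notin\mathcal B_i$, then either $|c|>m\ge s^{j+1}$ or $|c|\ge\sum_a|c_a|$. Therefore,
$$\big(s^{j+1}-|c|\big)_+\le\sum_{a=1}^s\big(s^j-|c_a|\big)_++m\cdot\mathbf 1[c\in\mathcal B_i].$$
For fixed $i$ and fixed $(H_b)_{b\ne a}$, the map $H_a\mapsto c_a$ is valid and $(\varepsilon,1/n_j)$-ADP on $\mathcal G_{n_j,k}$. By (4), the right-hand side has expectation at most
$$s\theta(s^j-1)+\theta\le\theta(s^{j+1}-1),$$
where we used $s\ge2$. This completes the induction.

*The number of levels.* The construction gives $\log_2n_{j+1}\le Cn_j^4$ for some $C=C(k,\varepsilon,\gamma)\ge1$. Hence, $u_j=8Cn_j^4$ satisfies $\log_2u_{j+1}\le u_j$, and so $\log^*n_j\le j+\log^*(8C)$.

Given $n$, take the largest $j$ with $n_j\le n$. Then $j\ge\log^*n-\log^*(8C)-1$. Pad the graphs of $\mathcal D_j$ with isolated vertices. By (4) and Markov's inequality, some fixed graph receives fewer than $s^j/2$ colors with probability at most $2\theta=\gamma$. ∎

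## V. Mechanisms

Here, we match Theorem IV.2. The first mechanism splits the graph into at most $\chi(G)$ sparse parts. The second colors each part with its own palette. Throughout, $n\ge2$ and $0<\varepsilon\le1$.

### A. The Capacity Mechanism

*1) Definition.* A *labeling* is a map $g:V\to[n]$. An edge is *internal* to $g$ if its endpoints have the same label. Fix a public order of all labelings in which $\max_vg(v)$ is nondecreasing.

**Algorithm 1: $\mathrm{Cap}(G)$.**

1. Draw independent $y_v,w_{v,\ell}\sim\mathrm{Geo}(\ln2)$ for $v\in V$ and $\ell\in[n]$.
2. Set $B=\lceil3\log_2n\rceil$ and $\mathrm{cap}(v,\ell)=B-y_v+w_{v,\ell}$.
3. Call $g$ *feasible* if each internal edge can be charged to one of its endpoints so that every vertex $v$ is charged at most $\mathrm{cap}(v,g(v))$ edges. In particular, these capacities must be nonnegative.
4. Output the first feasible labeling, or $\perp$ if there is none.

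*2) Privacy analysis.* For fixed noise, one edge can change every output label. The two kinds of noise let us imitate that edge by changing at most four variables.

**Lemma V.1.** $\mathrm{Cap}$ is $(\ln16)$-ADP.

*Proof.* Let $e=uv\notin G$. Write $\lambda$ for the noise vector and $\mathcal F(G,\lambda)$ for the set of feasible labelings.

Call a nonnegative integer shift $d$ of the noise *blocking* if it raises no capacity and, for every label $\ell$, it lowers at least one of $\mathrm{cap}(u,\ell)$ and $\mathrm{cap}(v,\ell)$. A blocking shift satisfies
$$\mathcal F(G,\lambda+d)\subseteq\mathcal F(G+e,\lambda).\tag{5}$$
To see this, keep all charges. If $e$ is internal, charge it to an endpoint whose capacity for that label was lowered.

By (5), if $g$ is first in $\mathcal F(G+e,\lambda)$ and belongs to $\mathcal F(G,\lambda+d)$, then it is also first in $\mathcal F(G,\lambda+d)$. We now fix an output, and we use (2) to bound the ratio of its probabilities on $G+e$ and on $G$.

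*The output is $g$ with $g(u)\ne g(v)$.* Increase each of $y_u$, $y_v$, $w_{u,g(u)}$ and $w_{v,g(v)}$ by one. This lowers $\mathrm{cap}(u,\ell)$ for $\ell\ne g(u)$ and $\mathrm{cap}(v,\ell)$ for $\ell\ne g(v)$, so it is blocking. The capacities that $g$ uses do not change, so $g$ is feasible for $G$ after the shift. The ratio is at most $2^4$.

*The output is $g$ with $g(u)=g(v)$.* Some feasible charging assigns $e$ to an endpoint $x\in\{u,v\}$. Increasing $y_x$ by one is blocking, and $g$ is feasible for $G$ after this shift. Split the noise vectors that produce $g$ on $G+e$ into two sets according to $x$, choosing $u$ if both endpoints work. Each set has probability at most $2\Pr[\mathrm{Cap}(G)=g]$, so the ratio is at most $4$.

*The output is $\perp$.* Increase $y_u$ by one. By (5), the output on $G$ is then $\perp$, so the ratio is at most $2$. ∎

*3) Utility analysis.* Let $\mathrm{Part}_\varepsilon$ keep each edge independently with probability $\rho=\varepsilon/15$ and run $\mathrm{Cap}$ on the sample. It replaces $\perp$ by a constant labeling.

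**Theorem V.2.** $\mathrm{Part}_\varepsilon$ is $\varepsilon$-DP. With probability at least $1-3/n$, it uses at most $\chi(G)$ labels and every label class induces a $(720\ln n/\varepsilon)$-degenerate subgraph of $G$.

*Proof.* Privacy follows from Lemmas II.2 and V.1, since $\max\{1/(1-\rho),1+15\rho\}\le\mathrm e^\varepsilon$.

Let $G'$ be the sample. All noise variables are below $B$, except with probability at most $2n^2\cdot2^{-B}\le2/n$. In this event, all capacities lie in $[0,2B]$. A proper coloring of $G$ with labels in $[\chi(G)]$ is then feasible for $G'$, so the output uses at most $\chi(G)$ labels. The charging also gives $e_{G'}(S)\le2B|S|$ for every set $S$ inside one label class.

Next, fix any nonempty $S\subseteq V$ with $\rho\,e_G(S)\ge24|S|\ln n$. The Chernoff bound gives
$$\Pr\big[e_{G'}(S)<\rho\,e_G(S)/2\big]\le\mathrm e^{-\rho e_G(S)/8}\le n^{-3|S|}.$$
The sum over all such $S$ is at most $\sum_{j\ge1}n^{-2j}\le1/n$. Outside both failure events, every $S$ inside one label class satisfies
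$$\rho\,e_G(S)\le\max\{24\ln n,\ 4B\}\,|S|=24|S|\ln n .$$
Hence, the subgraph of $G$ induced by $S$ has average degree at most $720\ln n/\varepsilon$. ∎

### B. The Asymmetric Coloring Mechanism

*1) Definition.* Set $\eta=\varepsilon/7$, $D=720\ln n/\eta$ and $R=\lceil3\ln n/\eta\rceil$.

**Algorithm 2: $\mathrm{ACol}_\varepsilon(G)$.**

1. *Partition.* Compute $g=\mathrm{Part}_\eta(G)$. Let $H$ consist of all edges of $G$ that are internal to $g$.
2. *Order.* Draw fresh independent $y_v,w_{v,t}\sim\mathrm{Geo}(\eta)$ for $v\in V$ and $t\in[n]$. Start with $U_1=V$. For $t=1,\dots,n$, obtain $U_{t+1}$ from $U_t$ by removing every $v$ with
$$\deg_{H[U_t]}(v)\le D+R-y_v+w_{v,t}.$$
Let $\tau(v)$ be the round in which $v$ is removed, or $n+1$ if it is never removed. Order the vertices by decreasing $\tau$, breaking ties by index.
3. *Palette.* Let $b$ be the largest number of preceding $H$-neighbors of any vertex. Set $Q=b+\lceil1/\eta\rceil+\xi$, where $\xi\sim\mathrm{Geo}(\eta)$.
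4. *Shades.* In the chosen order, give each vertex $v$ a shade $f(v)$ that is uniform among the elements of $[Q]$ not used by its preceding $H$-neighbors.
5. Output the coloring $v\mapsto(g(v),f(v))$.

Step 3 uses the asymmetric geometric noise of [1]. Its one-sided error guarantees that Step 4 never runs out of shades.

*2) Privacy and utility analysis.*

**Theorem V.3.** For $n\ge2$ and $0<\varepsilon\le1$, the mechanism $\mathrm{ACol}_\varepsilon$ is valid and $\varepsilon$-ADP on all graphs. For every $G$,
$$\mathbb E|\mathrm{ACol}_\varepsilon(G)|=O\big(\chi(G)\log n/\varepsilon\big).$$

*Proof.*

*Validity.* Since $Q>b$, a shade is always available. The endpoints of an edge in $H$ get different shades, and the endpoints of any other edge have different labels.

*Privacy.* Fix a transcript $(g,\tau,Q,f)$ that has positive probability on $G+uv$. For each step, we bound the ratio of its conditional probabilities on $G+uv$ and on $G$. Step 1 contributes at most $\mathrm e^\eta$. If $g(u)\ne g(v)$, the other steps see the same graph. Otherwise, they see $H+uv$ instead of $H$, and we argue as follows.

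In Step 2, the value of $\tau$ fixes the sets $U_t=\{x:\tau(x)\ge t\}$. Its probability is a product over vertices. The factor of $x$ is the probability that $x$ fails all tests before round $\tau(x)$ and, if $\tau(x)\le n$, passes the test in that round. Only the factors of $u$ and $v$ depend on the edge $uv$, and deleting it lowers their degrees by at most one.

For $x\in\{u,v\}$, increase $y_x$ by one, and also increase $w_{x,\tau(x)}$ by one if $\tau(x)\le n$. The thresholds of the failed tests drop by one, so these tests still fail on $H$. The threshold of the passed test does not change, so it still passes. By (2), Step 2 contributes at most $\mathrm e^{4\eta}$.

In Step 3, the edge increases $b$ by zero or one, so the contribution is at most $\mathrm e^\eta$.

In Step 4, the probability of $f$ is $\prod_x1/A_x$, where $A_x$ counts the shades available to $x$. Only the factor of the later endpoint of $uv$ can change. Its count is some $A\ge Q-b\ge1/\eta$ on $H+uv$, and it is $A$ or $A+1$ on $H$. The contribution is at most $1+\eta\le\mathrm e^\eta$.

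The product of the four bounds is $\mathrm e^{7\eta}=\mathrm e^\varepsilon$.

*Utility.* Except with probability at most $5/n$, the conclusion of Theorem V.2 holds and all noise variables of Step 2 are below $R$. In this event, $H$ is $D$-degenerate and every threshold lies in $[D,D+2R]$. Each round with $U_t\ne\emptyset$ therefore removes a vertex, so all vertices are removed. The preceding neighbors of $v$ lie in $U_{\tau(v)}$, which gives $b\le D+2R$.

In this event, the output has at most $\chi(G)Q$ colors. It never has more than $n$ colors, and $\mathbb E\xi\le1/\eta$. Hence,
$$\mathbb E|\mathrm{ACol}_\varepsilon(G)|\le\chi(G)\big(D+2R+\lceil1/\eta\rceil+1/\eta\big)+5=O\big(\chi(G)\log n/\varepsilon\big).\qquad∎$$

**Corollary V.4.** Let $n$ be large, $0<\varepsilon\le1$ and $0\le\delta\le1/n$. The following hold for valid $(\varepsilon,\delta)$-ADP mechanisms.

1. If $\ln n\le k\le\varepsilon n^{1/5}$, the optimal value of $\max_{G\in\mathcal G_{n,k}}\mathbb E|M(G)|$ is $\Theta(k\log n/\varepsilon)$.
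2. If $\varepsilon\ge n^{-1/6}$, the optimal value of $\max_G\mathbb E|M(G)|/\chi(G)$ is $\Theta(\log n/\varepsilon)$.

*Proof.* Combine Theorems IV.2 and V.3. For the second statement, take $k=\lceil\ln n\rceil$. ∎

*Remark.* Algorithm 1 searches over all labelings. Polynomial time cannot be expected even without privacy, since approximating $\chi$ within $n^{1-\zeta}$ is NP-hard for every $\zeta>0$ [15].

## VI. Conclusion

ALap is optimal for each threshold query of sensitivity one, but it can be far from optimal when the answers must form a partition. For $\varepsilon\le1$, we reduced the expected number of colors from $\Omega(n/\log n)$ to $O(\chi\log n/\varepsilon)$ while keeping one-sided error. In the range of Corollary V.4, only a constant factor remains to be gained.

Two limitations remain. First, our bounds do not match when $k=o(\log n)$. For 3-colorable graphs and fixed $\varepsilon$, the optimum lies between $\Omega(2^{\log^*n})$ and $O(\log n)$. Second, our mechanism takes exponential time and has large constants. It would be interesting to find efficient mechanisms for graph classes that are easy to color without privacy.

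## Appendices

The following two mechanisms show where the dependence on $n$ disappears.

### A. Bipartite Graphs

The condition $k\ge3$ in Theorem IV.4 is necessary.

**Proposition A.1.** Outputting a uniformly random proper coloring with colors $\{1,2\}$ is valid and $(\ln2)$-ADP on $\mathcal G_{n,2}$.

*Proof.* A bipartite graph with $t$ components has $2^t$ such colorings. Every proper coloring of $G+e$ is proper for $G$, and adding $e$ lowers $t$ by at most one. ∎

### B. A Single Group

Certifying one large group costs no factor that depends on $n$. Thus, the logarithm in Corollary V.4 comes from having to cover all vertices.

**Proposition A.2.** For every $\varepsilon>0$, there is an $\varepsilon$-ADP mechanism that always outputs an independent set, and whose expected output size is at least $1-\mathrm e^{-\varepsilon}$ times the maximum.

*Proof.* Let $T$ contain each vertex independently with probability $1-\mathrm e^{-\varepsilon}$. Output the largest independent subset of $T$, breaking ties by a public order. Intersecting $T$ with a maximum independent set gives the size bound.

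Let $I$ be a possible output on $G+uv$. Without loss of generality, $u\notin I$. Let $\mathcal A$ be the family of samples that omit $u$ and produce $I$ on $G$. If $T$ produces $I$ on $G+uv$, then $T\setminus\{u\}\in\mathcal A$. Therefore,
$$\Pr[M(G+uv)=I]\le\Pr[T\setminus\{u\}\in\mathcal A]=\mathrm e^\varepsilon\Pr[T\in\mathcal A]\le\mathrm e^\varepsilon\Pr[M(G)=I].\qquad∎$$
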